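# Sparsity of the Optimal Degree Profiles for Quantitative Group Testing with Irregular Graph Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the linear program that selects the left-degree profile in the Quantitative Group Testing (QGT) scheme of Karimi *et al.* In that scheme each right node resolves up to $t$ defective items, and the left degrees are at most $d$. The published solutions use at most four of the available degrees. We ask how many degrees an optimal profile uses as $d$ grows. Fix $t$ and a minimum degree $d_0\ge2$, with $d_0\ge3$ if $t=1$; this covers all the published tables. We show that the optimal profile is unique, and that for large $d$ the number of degrees it uses lies between constant multiples of $\ln^2d$ and $\ln^2d\,(\ln\ln d)^2$. We also show that the optimal constant $c(t,d)$ in the number of tests exceeds its limit by $\Theta(1/d)$.

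## I. Introduction

In QGT, a population of $N$ items contains about $K$ defective ones, and a test reports the number of defective items in a chosen group. Karimi *et al.* [1] combine an irregular bipartite graph with a $t$-error-correcting BCH code and decode by peeling. Their scheme uses about $t\,c(t,d)K\log_2(N/K)$ tests, where $c(t,d)$ is found by optimizing the left-degree profile over degrees up to $d$.

The tables of optimized profiles in [1] are almost empty. For $t=2$ and $d=17$, for instance, only the degrees $2$, $8$ and $17$ occur. Nothing in the program rewards sparsity. There is also a continuum of constraints, so the usual bound on the support of a basic solution gives nothing. It is natural to ask whether the number of degrees stays bounded, grows like a power of $d$, or does something in between.

### A. Related Work and Applications

Designing degree profiles by linear programming goes back to Luby *et al.* [2], whose explicit profiles use every degree from $2$ to $d$. For $t=1$ and $d_0=3$, the program of [1] maximizes the 2-core threshold of a mixed random hypergraph, which governs invertible Bloom lookup tables and retrieval data structures. Rink [3] solved that problem when only two degrees are allowed. For $t\ge2$, the same constraint describes slotted ALOHA with multi-packet reception; see [4] for a converse bound and [5] for an analytic design.

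Yin and Wang [6] give methods for computing sparse degree distributions for BATS codes. The recent work [7] studies how large the degrees of LDPC ensembles must be near capacity. We know of no earlier nontrivial asymptotic bound, upper or lower, on the number of distinct degrees in the optimizer. Sparse optimizers are known in other settings, such as amplitude-constrained channels [8] and mixture estimation [9]. Other QGT designs need fewer tests when $K$ is a power of $N$ [10]; our subject is the design problem of [1].

### B. Main Contributions

For fixed $t$ and $d_0$, with $(t,d_0)\ne(1,2)$, we show that the optimal profile uses $(\ln d)^{2+o(1)}$ degrees. We also determine the order of convergence of $c(t,d)$.

The primal and dual optimizers turn out to be quadrature rules, and the nodes of each determine the exponentials on which the other is exact. For the upper bound, we count the nodes of each rule in terms of the other and combine the two counts by a maximum principle. For the lower bound, we show that the dual slack is polynomially small at intermediate degrees.

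Several tools are borrowed. Duality for degree design appears in Sanghavi [11], and the zero counting is that of Chebyshev systems [12]. Counting nodes through concentrated subspaces is Landau's method [13]. Lemma 5 is an analogue, for exponential sums, of the eigenvalue bounds in [14], and its phase function is familiar from Müntz orthogonal polynomials [15]. The lower bound uses Freud's Tauberian method [16] and Widman's hole-filling device [17].

## II. Problem Setup and Notations

Fix integers $t\ge1$ and $d_0\ge2$ with $(t,d_0)\neq(1,2)$, and let $F(u)=1-e^{-u}\sum_{k<t}u^k/k!$. The design problem is
$$\frac1{c(t,d)}=\max\Big\{\psi\sum_i\frac{\lambda_i}{i}\ :\ \sum_i\lambda_iF(\psi\phi)^{i-1}\le\phi\ \text{ for }0<\phi\le1\Big\},\tag{1}$$
over $\psi>0$ and probability vectors $(\lambda_{d_0},\dots,\lambda_d)$. The strict inequality used in [1] gives the same supremum. Table I of [1] has $(t,d_0)=(1,3)$, and Tables II and III have $(2,2)$ and $(3,2)$.

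We write $L=\ln d$. The letters $c,C$ denote positive constants that depend only on $t$ and $d_0$ and may change between occurrences. Zeros are counted with multiplicity.

For a finite multiset $Z$ of positive numbers, $V_Z$ is the span of the functions $x^le^{-\zeta x}$, where $\zeta\in Z$ and $l$ is less than the multiplicity of $\zeta$. A nonzero member of $V_Z$ has at most $|Z|-1$ real zeros, and any $|Z|-1$ zeros can be prescribed [12].

## III. The Linear Program and Its Dual

### A. The primal program

Let $g=F^{-1}$ on $(0,1)$, and put $a_i=\psi\lambda_i$ and $G(y)=e^{-y}g(e^{-y})$. Substituting $e^{-y}=F(\psi\phi)$ turns (1) into
$$\text{maximize }\int_0^\infty P=\sum_i\frac{a_i}i\quad\text{subject to}\quad a_i\ge0,\quad P(y):=\sum_{i=d_0}^da_ie^{-iy}\le G(y)\ \ (y>0).\tag{2}$$
The constraints with $e^{-y}>F(\psi)$ hold automatically. Note that $\int G=t$ and that $-G'(y)\sim1/y$ as $y\to0$. Also $e^{d_0y}G(y)\to\infty$ as $y\to\infty$, because $1+1/t<d_0$.

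**Lemma 1.** *We have $G(y)=H(y)+\sum_{i\ge d_0}b_ie^{-iy}$, where $b_i>0$, $ib_i\to1$, and $H(y)=x^{d_0}h(x)$ with $x=e^{-y}$ and $h$ completely monotone on $(0,\infty)$. The function $H$ is analytic at $0$, and $|H|+|H'|\le Ce^{-y}$ for $y\ge0$.*

*Proof.* The entire function $F$ has no critical value or finite asymptotic value other than $0$ and $1$. Hence $g$ continues analytically to the upper half-plane. There it takes no real value, since $F$ is real on $\mathbb R$. As $g'>0$ on $(0,1)$, $g$ is a Pick function. Since $g(0+)=0$, its Nevanlinna representation [18] reads
$$g(x)=\gamma x+\int_{v<0}\frac{x\,d\rho(v)}{|v|(|v|+x)}+\sum_{i\ge2}b_ix^{i-1},\qquad b_i=\int_{v\ge1}v^{-i}d\rho(v),$$
with $\gamma\ge0$ and $\rho\ge0$.

The $b_i$ are nonincreasing, and $g'(x)\sim1/(1-x)$ as $x\to1$. Karamata's theorem and the monotone density theorem give $ib_i\to1$. Let $H$ be $x$ times the first two terms, plus $\sum_{i<d_0}b_ix^i$. Then $h=x^{-d_0}H$ is completely monotone and $|H'|\le CH$. Finally, $H\le G\le Ce^{-y}$ for $y\ge1$. ∎

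### B. The dual program

For an optimizer $a$, let $S=\{i:a_i>0\}$, $n=|S|$ and $D=G-P$.

**Lemma 2.** *Problem (2) has a unique optimizer. There is a positive measure $\mu$, with finite support $Y\subset(0,C]$, such that $D=D'=0$ on $Y$ and the function*
$$E(z)=\int_0^\infty e^{-zy}\,d\tau(y)=\int e^{-zy}d\mu(y)-\frac1z,\qquad d\tau:=d\mu-dy,$$
*satisfies $E(i)\ge0$ for integers $d_0\le i\le d$, with equality on $S$. Moreover, $E$ has at most $2|Y|$ positive zeros.*

*Proof.* If $a\ge0$ and $P(1)\le G(1)$, then $P(y)<G(y)$ for $y\ge C$ and for all sufficiently small $y$. So we may restrict the constraints to a compact subinterval of $(0,C]$. The feasible set is compact and contains a strictly feasible point. Hence an optimizer and a Lagrange multiplier $\mu$ exist. Complementary slackness gives the stated conditions, and $Y$ is finite because $D$ is analytic.

The measure $\tau$ has $2|Y|$ sign changes, so Descartes' rule bounds the zeros of $E$. The difference of two optimal functions $P$ therefore has at most $2|Y|$ terms. It has $2|Y|$ zeros, so it vanishes. ∎

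**Lemma 3.** *Let $i_1<\dots<i_r$ be integers at least $d_0$, with $r$ even, and let $Q(z)=\prod_l(z-i_l)$.*

*(a) $Q(-\partial_y)H\ge0$.*

*(b) Let $\mathcal L$ be a linear combination of $r+1$ Hermite interpolation data at positive points, and let $f(z)=\mathcal L(y\mapsto e^{-zy})$. If $f$ vanishes at every $i_l$ and $f(0)>0$, then $\mathcal L(H)\ge0$.*

*Proof.* (a) We have $-\partial_y=x\partial_x$ and $(i-x\partial_x)(x^ih)=x^{i+1}(-h')$. Complete monotonicity is preserved by $h\mapsto-h'$ and by multiplication by nonpositive powers of $x$. Apply the factors of $Q$ in increasing order.

(b) Put $\kappa=\mathcal L(H)/f(0)$. Then $\mathcal L$ annihilates $H-\kappa$ and every $e^{-i_ly}$. Up to scaling, it is the only relation among the $r+1$ data on the span of these exponentials. So some member of the span matches $H-\kappa$ in all $r+1$ data. By Rolle's theorem, $Q(-\partial_y)H=\kappa Q(0)$ at some point, and $Q(0)>0$. ∎

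Suppose that $S$ is covered by $p$ disjoint pairs $\{i,i+1\}$ with $i\ge d_0$. Take $Q$ with these $2p$ roots. It is nonnegative on the integers and annihilates $P$, so $Q(-\partial_y)D>0$. Rolle's theorem gives $|Y|\le p$, and we can take $p\le n$.

Let $Z_E$ be the multiset of zeros of $E$ in $[d_0,d]$, and let $Z_D$ be $Y$ with every point doubled. We have shown that
$$n\le|Z_E|\le|Z_D|\le2n.\tag{3}$$

**Example 1.** Let $t=1$, $d_0=3$ and $d=4$, where both degrees are used [1], [3]. One pair covers $S$, so $Y$ is a single point $y$. The equations $E(3)=E(4)=0$ give $e^{-y}=3/4$ and $\mu(\{y\})=64/81$. Hence $1/c(1,4)=\int G\,d\mu=\frac{16}{27}\ln4$. This gives $c(1,4)\approx1.217$, the value in Table I of [1].

## IV. Main Results

Theorem 1 counts the degrees in the optimal profile, and Theorem 2 gives the cost of limiting the maximum degree. Both assume that $t\ge1$ and $d_0\ge2$ are fixed, with $(t,d_0)\ne(1,2)$.

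**Theorem 1.** *The optimizer of (1) is unique. For all sufficiently large $d$, the number $n$ of its nonzero coefficients satisfies*
$$c\ln^2d\ \le\ n\ \le\ C\ln^2d\,(\ln\ln d)^2 .$$
*Moreover, for $1\le J\le d/2$, it uses at least $c\ln\min(J,d/J)-C$ of the degrees in $[J,2J]$.*

**Theorem 2.** *Let $c(t,\infty)=\lim_{d\to\infty}c(t,d)$. For all sufficiently large $d$,*
$$c/d\ \le\ c(t,d)-c(t,\infty)\ \le\ C/d .$$

Thus a maximum degree of order $1/\delta$ is necessary and sufficient to come within $\delta$ of the limiting constant, while $(\ln\frac1\delta)^{2+o(1)}$ distinct degrees suffice.

## V. Proof of Main Theorems

Uniqueness was proved in Lemma 2. From now on, $d$ is large.

### A. Preliminary estimates

**Lemma 4.**

*(i) $\sum_{i=d_0}^dE(i)\le C$.*

*(ii) $\int_0^xD\le C(x+1/d)$ for $x>0$.*

*(iii) $\sum_{J<i\le2J}a_i\le C$ for $J\ge1$.*

*(iv) $\min Y\ge c/d$, and $\mu((0,y])\le C\min(y,1)$ for $y>0$.*

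*Proof.* We have $\int G\,d\mu=\int P\,d\mu=\int P\le t$ and $Y\subset(0,C]$, so $\mu$ has mass at most $C$. Since $a_iE(i)=0$,
$$\int D(y+x)\,d\mu(y)-\int_x^\infty D=\sum_ib_iE(i)e^{-ix}+\int H(y+x)\,d\tau(y).$$
Subtract the same identity at $x=0$. The last integral is $C$-Lipschitz in $x$, $D\ge0$, and $E(i)\ge-1/i$ for $i>d$. Hence
$$\int_0^xD+\sum_{i\le d}b_iE(i)(1-e^{-ix})\le C(x+1/d).$$
This proves (ii), and $x=1/d$ gives (i).

For $J\le d$ and $y\in[1/J,2/J]$, the sum in (iii) is at most
$$C\big(P(y)-P(2y)\big)\le C\big(G(y)-G(2y)+D(2y)\big)\le C+CD(2y).$$
Averaging over $y$ and using (ii) proves (iii).

On $Y$ we have $-G'=-P'\le\sum ia_i\le Cd$, so $\min Y\ge c/d$. By (i) and monotonicity in $j$, we have $\int e^{-jy}d\mu\le C/j$ for $1\le j\le d$. These two facts and the bound on the mass prove (iv). ∎

### B. Proof of Theorem 1: upper bound

We may assume $n\ge L$. For a multiset $Z$ and $T>0$, define
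$$\theta_Z(v)=\frac2\pi\sum_{\zeta\in Z}\arctan\frac v\zeta,\qquad W_Z(T)=\sup_{v>0}\Big(\theta_Z(v)-\frac{vT}\pi\Big).$$
The function $W_Z$ decreases continuously from $|Z|$ to $0$. Put $\varepsilon=n^{-5}$.

**Lemma 5.** *If $|Z|\le2n$ and $T>0$, then $V_Z$ has subspaces $V^+,V^-$ with*
$$\dim V^+\ge W_Z(T)-C\ln^2n,\qquad\dim V^-\ge|Z|-W_Z(T)-C\ln^2n,$$
*such that $\|f\|_{L^2(0,T)}\le\varepsilon\|f\|_{L^2(0,\infty)}$ on $V^+$ and $\|f\|_{L^2(T,\infty)}\le\varepsilon\|f\|_{L^2(0,\infty)}$ on $V^-$.*

*Proof.* *Step 1: normalization.* For $v>0$, adjoin $v$ to $Z$ and set
$$T(v)=\sum_{\zeta\in Z\cup\{v\}}\frac{2\zeta}{\zeta^2+v^2},\qquad W(v)=\theta_{Z\cup\{v\}}(v)-\frac{vT(v)}\pi .$$
Here $T(v)$ decreases continuously from $\infty$ to $0$. By concavity, $W(v)=W_{Z\cup\{v\}}(T(v))$, so $0\le W(v)-W_Z(T(v))\le1$.

We may increase $T$ when constructing $V^+$ and decrease it when constructing $V^-$. Unless the claim is vacuous, we can thus make $W(v)$ an even integer while changing it by $O(1)$. Adjoining $v$ costs one dimension. So we may assume that $v\in Z$, that $T=\sum_Z2\zeta/(\zeta^2+v^2)$, and that $W=W_Z(T)$ is even.

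*Step 2: a Hankel operator.* Let $H^2_+$ and $H^2_-$ be the Hardy spaces of the right and left half-planes. For a unimodular function $w$ on $i\mathbb R$, let $\mathsf H_w:H^2_-\to H^2_+$ be multiplication by $w$ followed by projection. Up to normalization, its bilinear form is $\int_{i\mathbb R}w\,r\gamma\,dz$, with $r,\gamma\in H^2_-$. Take
$$B(z)=\prod_{\zeta\in Z}\frac{\zeta-z}{\zeta+z},\qquad w(z)=B(z)e^{zT}.$$
The Laplace transform maps $V_Z$ onto $H^2_+\ominus BH^2_+=BH^2_-\ominus H^2_-$. Hence $\mathsf H_w$ has the same nonzero singular values as the restriction map $V_Z\to L^2(T,\infty)$.

Since $W$ is even, $w(\pm iv)=1$. Let $\tilde w$ equal $w$ on $[-iv,iv]$ and $1$ on the rest of the axis. It is continuous and has the winding number of a Blaschke product of degree $W$.

The Toeplitz operator $\mathsf T$ with symbol $\tilde w$ on $H^2_-$ therefore has index $W$ [19]. We have $\mathsf H_{\tilde w}^*\mathsf H_{\tilde w}=I-\mathsf T^*\mathsf T$ and $\mathsf H_{1/\tilde w}^*\mathsf H_{1/\tilde w}=I-\mathsf T\mathsf T^*$. So the singular values of $\mathsf H_{\tilde w}$ are those of $\mathsf H_{1/\tilde w}$, together with $W$ more that equal $1$.

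It now suffices to show that $\mathsf H_{1/\tilde w}$ and $\mathsf H_w-\mathsf H_{\tilde w}$ each have norm at most $\varepsilon^2/2$ on a subspace of codimension $O(\ln^2n)$. For then $\mathsf H_w$ has at least $W-O(\ln^2n)$ singular values that are at least $1-\varepsilon^2/2$, and at most $W+O(\ln^2n)$ that exceed $\varepsilon^2$.

*Step 3: contours.* For $x=-\operatorname{Re}z>0$,
$$\ln|w(z)|=\sum_{\zeta\in Z}\Big(\operatorname{artanh}\frac{2\zeta x}{\zeta^2+|z|^2}-\frac{2\zeta x}{\zeta^2+v^2}\Big).$$
Thus $|1/w|\le1$ on the left semicircle $|z|=v$. The form of $\mathsf H_{1/\tilde w}$ is the integral of $(1/w-1)r\gamma$ over that semicircle.

The inequality $\operatorname{artanh}p\le p/\sqrt{1-p^2}$ bounds each artanh above by $2\zeta x/|\zeta^2-z^2|$. Hence $|w|\le1$ where $|\operatorname{Im}z|\ge v+x$. On the rays $|\operatorname{Im}z|=v+x$, the term $\zeta=v$ also gives $|w|\le e^{-x/(3v)}$ once $x\ge v$.

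The form of $\mathsf H_w-\mathsf H_{\tilde w}$ is the integral of $(w-1)r\gamma$ over the axis outside $[-iv,iv]$. Move the term containing $w$ to the two rays. Move the other term to their portions with $x\le v$, joined by a vertical segment. Near $\pm iv$ we have $|w'/w|\le4T\le Cn/v$.

Both forms are therefore integrals $\int r\gamma\,d\vartheta$ over these curves, with
$$|d\vartheta|\le C\min(1,nx/v)\,e^{-x/(3v)}|dz|.$$
Recall that $|r(z)|\le C\|r\|x^{-1/2}$, and likewise for $\gamma$. Put $\delta=\varepsilon^3$. The parts with $x<\delta v/n$ or $x>Cv\ln(1/\delta)$ contribute at most $C\delta\|r\|\|\gamma\|$.

The remaining part has $\int|d\vartheta|/x=O(\ln n)$. It is covered by $O(\ln n)$ discs of pseudohyperbolic radius $1/2$. If $r$ vanishes to order $\lceil\log_2(1/\delta)\rceil$ at their centres, then $|r(z)|\le C\delta\|r\|x^{-1/2}$ on these discs. Under these $O(\ln^2n)$ linear conditions, the form has norm $O(\delta\ln n)\le\varepsilon^2/2$. ∎

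We use the Bernstein inequality of Borwein and Erdélyi [20]: for $f\in V_Z$,
$$|f'(x)|\le\frac{2|Z|}{\delta}\max_{[x-\delta,x+\delta]}|f|.\tag{4}$$
Repeated exponents are covered by taking limits. Applying (4) near the point $x'$ that maximizes $(\delta-|x'-x|)^{1/2}|f(x')|$ gives
$$|f(x)|\le C\sqrt{|Z|/\delta}\ \|f\|_{L^2(x-\delta,x+\delta)}.\tag{5}$$

**Lemma 6.** *Let $\mathcal F$ be a bounded family of linear functionals on a finite-dimensional normed space. Suppose that each has norm at most $\eta$ on a fixed subspace of codimension $r$. Then there are at most $r$ members of $\mathcal F$ such that every member has norm at most $(2r+1)\eta$ on their common kernel.*

*Proof.* By Hahn–Banach, write each $\ell\in\mathcal F$ as $\ell^\circ+e$, where $\ell^\circ$ vanishes on the subspace and $\|e\|\le\eta$. Among the $\ell^\circ$, choose a basis of their span whose determinant is at least half the supremum. By Cramer's rule, each $\ell^\circ$ has coordinates of modulus at most $2$. On the common kernel of the chosen $\ell_j$ we have $\ell_j^\circ=-e_j$, which gives the bound. ∎

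Define the nonincreasing counting functions and the probability density
$$\nu_E(s)=|Z_E\cap(e^s,\infty)|,\qquad\nu_D(u)=|Z_D\cap(0,e^{-u}]|,\qquad k(s)=\frac1{\pi\cosh s}.$$
Direct integration gives $(k*\nu_E)(s)=|Z_E|-\theta_{Z_E}(e^s)$ and $(k*\nu_D)(u)=\theta_{Z_D}(e^{-u})$.

**Lemma 7.** *With $R=C\ln^2n$,*
$$\nu_D(u)\ge\inf_s\Big[(k*\nu_E)(s)+\frac{e^{s-u}}\pi\Big]-R\qquad(u\in\mathbb R),\tag{6}$$
$$\nu_E(s)\ge\sup_u\Big[(k*\nu_D)(u)-\frac{e^{s-u}}\pi\Big]-R\qquad(8n\le e^s\le8d).\tag{7}$$

*Proof of (6).* Put $Z=Z_E$ and $T=e^{-u}$. The infimum equals $|Z|-W_Z(T)$. Take $V^-$ for the cut $T_1=T(1-1/n)$. The maximizer for $W_Z(T_1)$ satisfies $vT_1\le2n$, so $W_Z(T_1)\le W_Z(T)+C$. It suffices to prove $\nu_D(u)\ge\dim V^-$.

For $f_0\in V^-$ and $x\ge T$, (4) and (5) give
$$|f_0(x)|+x|f_0'(x)|\le Cn^3\varepsilon x^{-1/2}\|f_0\|_2.$$
Also $\max_{[0,T]}|f_0|\ge\|f_0\|_2/(2\sqrt T)$, and hence $\|f_0'\|_1\ge\|f_0\|_2/(4\sqrt T)$.

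Differentiation is a bijection of $V_Z$. Apply Lemma 6 to the subspace $\{f_0':f_0\in V^-\}$, the $L^1(0,\infty)$ norm, and weighted evaluations at points $x>T$. We obtain at most $|Z|-\dim V^-$ points in $(T,\infty)$ such that every $f\in V_Z$ vanishing there satisfies
$$|f(x)|\le Cn^4\varepsilon\,T^{1/2}x^{-3/2}\|f\|_1\qquad(x>T).$$
By Lemma 4(iv), such an $f$ has $\int_{(T,\infty)}|f|\,d|\tau|\le Cn^4\varepsilon\|f\|_1$.

Suppose that $\nu_D(u)<\dim V^-$. Choose $f\ne0$ with zeros at the selected points, double zeros on $Y\cap(0,T]$, and further zeros beyond $T$, for a total of $|Z|-1$. Then $f$ does not change sign on $(0,T]$. Since $\tau$ annihilates $V_Z$, we get $\int_0^T|f|\le\int_{(T,\infty)}|f|\,d|\tau|$. Thus $\|f\|_1\le Cn^4\varepsilon\|f\|_1$, a contradiction.

*Proof of (7).* Put $J=e^s$. Split the integer zeros of $E$ in $[d_0,d]$ into maximal runs of consecutive integers. Cover each run from its left end by disjoint pairs $\{i,i+1\}$, and let $\Pi$ be the number of pairs that meet $(J,\infty)$.

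At both neighbours of a run not containing $d_0$ or $d$, we have $E>0$. If that run has length $l$, then $E$ has at least $2\lceil l/2\rceil$ zeros between these neighbours. The runs containing $d_0$ or $d$, and a run straddling $J$, cost $O(1)$. Hence $2\Pi\le\nu_E(s)+C$.

Let $Z$ be $Z_D$ with one copy of one point removed, so that $|Z|$ is odd. The supremum in (7) is $W_{Z_D}(J)\le W_Z(J)+1$. Take $V^+$ for the cut $J$, and put
$$U=\{f\in V_Z:f'\in V^+,\ f(0)=0\}.$$
Then $\dim U\ge\dim V^+-1$, so it suffices to prove $2\Pi+2>\dim U$.

Let $f\in U$ have maximum modulus $1$ on $[0,\infty)$. By (4), $|f'(x)|\le4n/x$. Hence $\|f'\|_{L^2(0,J)}\le8n\varepsilon/\sqrt J$, and $|f|\le8n\varepsilon$ on $[0,J]$. The maximum is therefore attained at some $x^*>J$, and $|f|\ge1/2$ on $[x^*,x^*+x^*/(8n)]$. This interval has length at least $1$, so
$$\|f\|_*:=\sum_{i>J}|f(i)|/i\ge c/n.$$
By Lemma 6, there are at most $|Z|-\dim U$ integers in $[d_0,J]$ such that every $f\in V_Z$ vanishing there satisfies $|f(i)|\le Cn^3\varepsilon\|f\|_*$ for all integers $i\in[d_0,J]$.

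Suppose that $2\Pi+2\le\dim U$. Prescribe zeros at the selected integers and on the $\Pi$ pairs. If the number of these zeros is odd, add the least integer above $J$ not yet used. Then add larger pairs of consecutive integers until there are $|Z|-1$ zeros.

Normalize the resulting $f\in V_Z$ so that $f(0)>0$. Any other integer $i>J$ has an even number of zeros on each side, so $f(i)>0$. Write $f(z)=\mathcal L(y\mapsto e^{-zy})$, where $\mathcal L$ combines values and first derivatives on $Y$. Then
$$0=\mathcal L(D)=\mathcal L(H)+\sum_i(b_i-a_i)f(i).$$
Here $\mathcal L(H)\ge0$ by Lemma 3(b), and $a_if(i)=0$ for $i>J$. By Lemma 4(iii),
$$c\|f\|_*\le\sum_{i>J}b_if(i)\le\sum_{i\le J}(a_i+b_i)|f(i)|\le CLn^3\varepsilon\|f\|_*.$$
Since $L\le n$, this is a contradiction. ∎

We now compare $\nu_E$ with a parabola. Put $s_*=\ln(8n)$ and $M=2R+2$. We claim that
$$\nu_E(s_*)\le162ML^2.\tag{8}$$

Suppose not. Minimize $\nu_E(\max(s,s_*))-\frac M2(10L-s)^2$ over $[-8L,9L]$. This function is positive at $-8L$, negative at $L$, and increasing between its downward jumps. So its minimum is attained at a jump $s_0\in(s_*,L]$. Put $\beta=M(10L-s_0)$ and $\ell(s)=\nu_E(s_0)-\beta(s-s_0)$. Then
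$$\nu_E(s)\ge\ell(s)+\tfrac M2(s-s_0)^2\qquad(|s-s_0|\le8L).$$

The density $k$ is even, has variance $\pi^2/4>2$, and is at most $e^{-|s|}$. Also $0\le\nu_E\le2d$ and $M=O(L^2)$. The tails beyond distance $2L$ thus contribute $o(1)$, and
$$(k*\nu_E)(s)\ge\ell(s)+M\qquad(|s-s_0|\le6L).\tag{9}$$

Let $u_0=s_0-\ln(\pi\beta)$, and let $|u-u_0|\le3L$. The function $\ell(s)+e^{s-u}/\pi$ has minimum $\ell(s_u)+\beta$, attained at $s_u=s_0+u-u_0$. We claim that the bracket in (6) is at least $\ell(s_u)+\beta+M$ for every $s$.

- For $|s-s_0|\le6L$, this follows from (9).
- For smaller $s$, it follows from (9) at $s_0-6L$ and the monotonicity of $k*\nu_E$.
- For larger $s$, it follows from $e^{s-u}/\pi\ge\beta d^3$.

Consequently $\nu_D(u)\ge\ell(s_u)+\beta+M-R$ for $|u-u_0|\le3L$. The right side is affine in $u$, and $\nu_D\ge0$ everywhere. Therefore
$$(k*\nu_D)(u_0)\ge\nu_E(s_0)+\beta+M-R-1.$$
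Now (7) at $s_0$, with $u=u_0$, gives $0\ge M-2R-1=1$. This contradiction proves (8).

It remains to rule out that most degrees lie below $8n$. At least $n/2$ elements of $S$ exceed $n/2$, so $(k*\nu_E)(s)\ge cn\min(1,ne^{-s})$. By (6), $\nu_D(u)\ge cne^{-u/2}-R$ for $u\ge0$. Since $k*\nu_D\ge\nu_D/2$, (7) gives
$$\nu_E(s_*)\ge cne^{-u/2}-8ne^{-u}-2R.$$
Taking $u$ to be a large constant gives $\nu_E(s_*)\ge cn-2R$. With (8), this yields $n\le CL^2\ln^2n$, and hence $n\le CL^2\ln^2L$. ∎

### C. Proof of Theorem 1: lower bound

Put $\Psi(z)=zE(z)$. By Lemma 4(iv), $|\Psi|\le C$ for $|\arg z|\le\pi/4$, and $\Psi(z)\le-1/2$ for $0<z\le c$ and for $z\ge Cd$. Define
$$\alpha(s)=|\Psi(e^s)|,\qquad A(s)=\int\alpha(s')e^{-|s-s'|/2}ds',\qquad\omega(s)=\ln\frac{C_1}{A(s)},$$
where the constant $C_1$ is chosen so that $\omega\ge1$. By Cauchy's estimate, $\alpha$ is bounded and Lipschitz. It follows that
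$$|\omega(s)-\omega(s')|\le\tfrac12|s-s'|,\qquad\omega(s)\le C+\tfrac12\max\big(0,\min(s,L-s)\big),\qquad\alpha\le Ce^{-\omega/2}.\tag{10}$$

For $s\ge0$ and $l=0,1,2$, we also have
$$\int_{e^s}^{e^{s+1}}|\Psi^{(l)}(z)|\,dz\le Ce^s\big(\omega(s)e^{-s}\big)^lA(s).\tag{11}$$
To see this, rescale by $e^s$ and cover the interval by $O(1)$ small discs well inside the sector. On each disc, a Taylor polynomial of degree $C\omega(s)$ approximates $\Psi$ and two derivatives to within $A(s)$. Now apply the interior $L^1$ Bernstein inequality for algebraic polynomials. In particular, (11) gives $\sum_{e^s\le j\le e^{s+1}}|\Psi(j)|\le Ce^sA(s)$.

From now on, add $H(0)$ to $b_{d_0}$ and subtract $H(0)e^{-d_0y}$ from $H$. Then $|H|\le Cye^{-y}$ and $|H'|\le Ce^{-y}$. Put $\sigma_i=b_i-a_i$ and $\Delta(J)=\sum_{i\le J}\sigma_i$, so that $D=H+\sum_i\sigma_ie^{-iy}$.

**Lemma 8.** *For $1\le J\le d$, we have $|\Delta(J)|\le C/\omega(\ln J)$.*

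*Proof.* For $y\in[1/J,2/J]$, Lemma 4(iii) gives $|\Delta(J)-D(y)|\le C$. Averaging and using Lemma 4(ii) gives $|\Delta(J)|\le C$. So we may assume that $\omega=\omega(\ln J)$ is large. By (10), $J\ge ce^{2\omega}$.

Freud's theorem [16] states that a function of bounded variation on $[0,1]$ lies between two polynomials of degree $j$ whose difference has integral $O(1/j)$. Apply it to $(\chi(x)-x)/(x(1-x))$, where $\chi$ is the indicator of $[1/e,1]$. We obtain polynomials $Q_-\le\chi\le Q_+$ of degree at most $j+2$ with
$$Q_\pm(0)=0,\qquad Q_\pm(1)=1,\qquad\int_0^1\frac{Q_+-Q_-}{x(1-x)}\,dx\le\frac Cj.$$
They are bounded in $L^1$, so the moduli of their coefficients sum to at most $C^j$.

First take $j=\lfloor c\omega\rfloor$ with $c$ small. By (10), $|E(lJ)|\le Ce^{-\omega/4}/J$ for $1\le l\le j+2$. Integrating $Q_\pm(e^{-Jy})$ against $\tau$ gives
$$|\mu((0,1/J])-1/J|\le C/(J\omega).$$

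This applies at every scale where $\omega$ is large. So for $1/J\le y\le\omega/J$, the interval $[y,9y/8]$ contains at least $c\omega$ points of $Y$. On the complex disc of radius $y/2$ about $y$, Lemma 4(iii) gives $|D'|\le C/y$. Since $D$ has a zero there, $|D|\le C$ on the disc. Jensen's inequality now gives $D(y)\le Ce^{-c\omega}$. As $|H(y)|\le C\omega/J$,
$$\Big|\sum_i\sigma_ie^{-iy}\Big|\le Ce^{-c\omega}\qquad(1/J\le y\le\omega/J).$$

Take $j$ to be a sufficiently small multiple of $\omega$ once more. Then $|\sum_i\sigma_iQ_\pm(e^{-i/J})|\le Ce^{-c\omega}$. Since $\sigma_i\le b_i\le C/i$,
$$|\Delta(J)|\le Ce^{-c\omega}+C\sum_{i\ge1}\frac{(Q_+-Q_-)(e^{-i/J})}{i}\le Ce^{-c\omega}+\frac Cj+\frac{C^j}J\le\frac C\omega .$$
Here we compared the sum with $\int_0^\infty(Q_+-Q_-)(e^{-x})\,dx/x$, whose integrand has total variation at most $C^j$. ∎

**Lemma 9.** *Let $\kappa=\int H'd\tau$. For $1\le J\le d$,*
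$$\Big|\sum_{d_0\le i\le J}b_i\Psi(i)-\kappa\Big|\le CA(\ln J).$$

*Proof.* Write $s=\ln J$ and $\omega=\omega(s)$. By Lemma 4(i), the left side is bounded, so we may assume that $\omega$ is large. Put $q=\lceil J/\omega\rceil$. Let $(p_l)$ be the law of the sum of two independent uniform variables on $\{0,\dots,q-1\}$, and set
$$\bar\Psi(i)=\sum_lp_l\Psi(i+l),\qquad p(y)=\sum_lp_le^{-ly}.$$

The function $(p-1)D$ tends to $0$ at $0$ and at $\infty$, and its derivative vanishes on $Y$. Hence $\int((p-1)D)'d\tau=0$. Expanding $D$ gives
$$\sum_i\sigma_i\big(\bar\Psi(i)-\Psi(i)\big)=-\kappa+\int(pH)'d\tau=-\kappa+O(A(s)).\tag{12}$$
For the last step, Lemma 4(iv) gives $\int|(e^{-ly}H)'|\,d|\tau|\le C/(l+1)$. Since $p_l\le1/q$, the error is $O(q^{-1}\ln q)=O(J^{-1/2})$, which is $O(A(s))$ by (10).

*Terms with $i>J$.* Let $s'\in\{s,s+1,\dots\}$ and $\omega'=\omega(s')$. Divide $(e^{s'},e^{s'+1}]$ into $\lceil\omega'\rceil$ equal intervals $I$. By (10), their length is at least $cq$. On each of them $\sum_{i\in I}|\sigma_i|\le C/\omega'$. This follows from Lemma 8 and $|\sigma_i|\le2b_i-\sigma_i$, or from Lemma 4(iii) when $\omega'$ is bounded.

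Let $I^+$ be $I$ extended by $2q$ to the right. For $i\in I$,
$$|\bar\Psi(i)-\Psi(i)|\le2q\max_{I^+}|\Psi'|\le2q\int_{I^+}\Big(\frac{|\Psi'|}{|I|}+|\Psi''|\Big).$$
The intervals $I^+$ have bounded overlap. By (11) and (10), the block therefore contributes at most
$$Cq\,\omega'e^{-s'}A(s')\le C(1+s'-s)e^{-(s'-s)/2}A(s).$$
The sum over all blocks is $O(A(s))$.

*Terms with $i\le J$.* We have $\sigma_i\Psi(i)=b_i\Psi(i)$. It remains to show that $\sum_{i\le J}\sigma_i\bar\Psi(i)=O(A(s))$. By Lemma 8 and (10), $|\Delta(i)|\le C(1+\ln(J/i))/\omega$. Also
$$|\bar\Psi(i)|\le\frac1q\sum_{j=i}^{i+2q}|\Psi(j)|,\qquad|\bar\Psi(i+1)-\bar\Psi(i)|\le\frac1{q^2}\sum_{j=i}^{i+2q}|\Psi(j)|.$$
Summation by parts bounds the sum in question by
$$\frac C{q\omega}\sum_{j\le2J}|\Psi(j)|\Big(1+\ln\frac{2J}j\Big)\le C\sum_{l\ge0}(1+l)e^{-l}A(s-l)\le CA(s).$$
Substituting into (12) proves the lemma. ∎

Recall that $\Psi(i)\ge0$ for integers $i\in[d_0,d]$ and that $b_i\ge c/i$. Subtract two instances of Lemma 9 and replace the sum by an integral. The replacement costs $O(e^{-s_1})=O(A(s_1))$, so
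$$\int_{s_1}^{s_2}\alpha\le C\big(A(s_1)+A(s_2)\big)\qquad(0\le s_1<s_2\le L).\tag{13}$$

For $0<\eta\le1/4$, let
$$X=\int\alpha(s)e^{-\eta|s-L/2|}ds=\eta\int_0^\infty e^{-\eta r}\int_{|s-L/2|<r}\alpha(s)\,ds\,dr .$$
Use (13) for $r\le L/2$. For larger $r$, the inner integral is at most $C(1+r-L/2)$. Since $\int A(s)e^{-\eta|s-L/2|}ds\le CX$, we obtain
$$X\le C\eta X+C\eta^{-1}e^{-\eta L/2}.$$
Fix $\eta$ so small that $C\eta\le1/2$. Then $X\le Ce^{-\eta L/2}$. As $A(s)\le e^{\eta|s-L/2|}X$, it follows that
$$\omega(s)\ge\eta\min(s,L-s)-C.$$

Finally, let $J\le d/2$, and suppose that $\omega=\omega(\ln J)$ is large. For a large enough constant $C'$, every subinterval of $[J,2J]$ of length $C'J/\omega$ meets $S$. Otherwise $\Delta$ would increase across it by at least $cC'/\omega$, contradicting Lemma 8. So $[J,2J]$ contains at least $c\ln\min(J,d/J)-C$ degrees in use. Summing over disjoint such intervals gives $n\ge cL^2$. ∎

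### D. Proof of Theorem 2

Let $O_d=1/c(t,d)$. These values are nondecreasing and lie between $c$ and $t$, so it suffices to show that $O_\infty-O_d=\Theta(1/d)$.

Let $\tilde a$ be optimal for a maximum degree $d'>d$, with exponential sum $\tilde P$, and let $\mu,E$ belong to $d$. Lemma 4(iii) for $\tilde a$ gives
$$O_{d'}=\int\tilde P\,d\mu-\sum_i\tilde a_iE(i)\le\int G\,d\mu+\sum_{i>d}\frac{\tilde a_i}i\le O_d+\frac Cd .$$

For the reverse bound, $-D'(y)\ge1/(2y)-Cd$ for small $y$. Hence $D\ge1$ on $(0,c_1/d]$ for some constant $c_1>0$. Since $\Delta$ is bounded, there is a constant $C_2$ with $\sum_{d/C_2<i\le d}a_i\ge1$.

For an integer $j\ge2$, remove a total mass $\delta=e^{-(j-1)c_1}$ from these coefficients, and put mass $1$ at degree $jd$. This changes $P$ by at most $e^{-jdy}-\delta e^{-dy}$. That quantity is at most $1$ for $y\le c_1/d$ and at most $0$ for larger $y$. So the new vector is feasible. Its objective is larger by at least $(1/j-C_2\delta)/d$, which is at least $c/d$ when $j$ is a large constant. ∎

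## VI. Comparison Results

The tables of [1] stop at $d=18$ for $t=1$ and at $d=17$ for $t=2,3$. They use at most three, four and three degrees, respectively. Theorem 1 shows that this sparsity persists, although the number of degrees is unbounded. In particular, for large $d$ the two-degree profiles of [3] are not optimal, and neither is any profile with a fixed number of degrees.

The tables also contain adjacent degrees, such as $\{7,8\}$ for $t=2$ and $13\le d\le16$. This agrees with Lemma 2, which allows $E$ to dip below zero between two consecutive integers. Our results are asymptotic and do not predict individual entries.

Two questions remain open. We do not know whether the factor $(\ln\ln d)^2$, which comes from the error term in Lemma 5, can be removed. Our proof also does not cover $t=1$ with degree-two nodes allowed, where the constraint can be active at $y=\infty$.
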